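\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[nottoc]{tocbibind}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of the oracle inequality for adaptive regression with weakly dependent design of known density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the pointwise estimation of a regression function when the design is geometrically strongly mixing and its density is known. Bertin, Ferm\'in and Padrino showed that a kernel estimator tuned by the Goldenshluger--Lepski method satisfies an oracle inequality and adapts to H\"older smoothness. We give a short, self-contained proof of both results, for the same procedure, under the same hypotheses and with no loss in the leading constants. The argument divides the exponential of each block of observations by its conditional expectation. Dependence then contributes only an additive error, which is bounded directly from the definition of the mixing coefficient. No Bernstein inequality, coupling or truncation is used.
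\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Oracle inequality, Goldenshluger--Lepski method, Kernel regression, Strong mixing}

\tableofcontents

\section{Introduction}

In this article, we revisit the estimation of $r(x)$, at a given point $x$, in the model $Y_i=r(X_i)+\varepsilon_i$. The noise is Gaussian, and the $X_i$ form a geometrically strongly mixing sequence with known marginal density $g$. The best bandwidth for the kernel estimator
\begin{equation}\label{eq:est}
\hat r_h(x)=\frac1n\sum_{i=1}^n \frac{Y_i\,K_h(x-X_i)}{g(X_i)}
\end{equation}
depends on the smoothness of $r$, so it has to be chosen from the data.

The method of Goldenshluger and Lepski (GL) \cite{GL11,GL14} is a general way of making such a choice. For regression with an independent design of known density, pointwise oracle inequalities can be found in \cite{LS}. For dependent observations, see \cite{BK} on pointwise density estimation and \cite{AJ} on integrated risk. The problem above was solved by Bertin, Ferm\'in and Padrino \cite{BFP}. Their main result is an oracle inequality \cite[Theorem 2]{BFP}, which yields the rate $(\log n/n)^{\beta/(2\beta+1)}$ on H\"older classes of unknown regularity $\beta$ \cite[Theorem 3]{BFP}. Their penalty is explicit, does not involve the mixing rate, and works for every value $\gamma>2$ of its tuning parameter.

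The difficulty is to show that the stochastic error of \eqref{eq:est} rarely exceeds this particular penalty. In \cite{BFP}, the responses are truncated, covariances of products of every length are bounded in two ways, and the two bounds are interpolated. Together with a variance estimate, this verifies the hypotheses of the Bernstein inequality of Doukhan and Neumann \cite{DN}, itself proved by cumulants. The tail bound is then inverted and integrated, and the truncation is removed. The sequel \cite{BFP2}, on unknown $g$, follows the same strategy. Other general inequalities are available, but they also have substantial proofs: those of Rio \cite{Rio} and Liebscher \cite{Lie} rest on coupling, and that of Merlev\`ede, Peligrad and Rio \cite[Theorem 2]{MPR} on a Cantor set construction. The constant in the last one depends on the mixing rate, so as stated it does not cover every $\gamma>2$.

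We argue directly. First, we cut the sample into blocks of length of order $\log n$, and divide the exponential of each block sum by its conditional expectation given the data up to two blocks earlier. The even ratios and the odd ratios each have a product of mean one. Taking logarithms gives the mean square bound that the GL method needs (Lemma \ref{lem:main}). Second, we estimate the exponential moment of one block by integrating out the noise and expanding to order two. Blocks are so short that their cross terms are negligible without any appeal to mixing. Finally, we use the mixing hypothesis once, to see that the conditional expectations are almost constant.

The ingredients have a history. Alternating blocks go back to Bernstein, and normalized exponential products are the classical route to martingale inequalities, as in \cite{Fre}. The closest argument we know is that of Dedecker, Gou\"ezel and Merlev\`ede \cite[Section 2.1]{DGM}, which follows Merlev\`ede \cite{Mer}. They subtract from each truncated block sum its conditional expectation at lag two, apply a martingale inequality to the even and odd blocks, and then control the conditional variances. Lemma \ref{lem:main} is a multiplicative form of their decomposition, for which these further steps are unnecessary. Exponential inequalities with a correction term made of conditional moments also appear in \cite{Del}.

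The contribution of this article is the resulting treatment of the stochastic error. Lemma \ref{lem:main} and Proposition \ref{prop:dev}, proved in about two pages, take the place of Propositions 2 and 4--7, Lemmas 1--3 and Corollary 1 of \cite{BFP}, and of the theorem of \cite{DN} used there. The other two steps, the bias bound and the GL comparison, are standard and are essentially those of \cite{BFP}. We prove them too, so that no result is imported.

Sections \ref{sec:model} and \ref{sec:proc} recall the hypotheses and the estimator. Section \ref{sec:res} states three propositions and deduces the two theorems. Appendix \ref{app:tech} contains the lemma, and Appendices \ref{app:dev} and \ref{app:GL} prove the propositions.

\section{Model}\label{sec:model}

The setting is that of \cite{BFP}. For some $n\ge2$, the data are the pairs $(X_i,Y_i)$ with
\[
Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n.
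\]
Each $X_i$ has the known density $g$. The $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$, $\sigma>0$, and are independent of the design $\mathbb X=(X_i)_i$, which need not be stationary. For a random variable $Z$ we write $\|Z\|=(\E Z^2)^{1/2}$, so the risk of an estimator $\hat r$ at $x$ is $\|\hat r(x)-r(x)\|$. Norms with a subscript are Lebesgue norms of functions, and $\{y\}_+=\max(y,0)$.

Put $B(x)=[x-2(\log n)^{-2},\,x+2(\log n)^{-2}]$. The hypotheses involve positive constants $g_{\inf}$, $g_{\sup}$, $Q$, $r_{\sup}$ and a number $a\in(0,1)$.
\begin{description}
\item[$(H_1)$] $g_{\inf}\le g\le g_{\sup}$ on $B(x)$.
\item[$(H_2)$] For $i\ne j$, the pair $(X_i,X_j)$ has a density that is at most $Q$ on $B(x)^2$.
\item[$(H_3)$] For all $k\in\mathbb N$ and all bounded measurable functions $G$ and $G'$,
\[
\bigl|\Cov\bigl(G(X_{i_1},\dots,X_{i_u}),\,G'(X_{j_1},\dots,X_{j_v})\bigr)\bigr|\le 4\|G\|_\infty\|G'\|_\infty\,a^k
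\]
whenever $\min(j_1,\dots,j_v)-\max(i_1,\dots,i_u)\ge k$.
\item[$(H_4)$] $|r|\le r_{\sup}$ on $B(x)$.
\end{description}
Hypothesis $(H_3)$ is the condition $\alpha_k(\mathbb X)\le a^k$ of \cite{BFP}, with their definition of $\alpha_k(\mathbb X)$ written out.

\section{Statistical Procedure}\label{sec:proc}

Let $K:\R\to\R$ satisfy $\int K(u)\,du=1$, $\int uK(u)\,du=0$ and
\begin{description}
\item[$(H_5)$] $K$ is bounded and vanishes outside $[-1,1]$.
\end{description}
Write $K_h=h^{-1}K(\cdot/h)$. The candidate bandwidths are
\[
\cH=\{e^{-i}:i=0,1,2,\dots\}\cap[h_{\min},h_{\max}],\qquad h_{\min}=\frac{(\log n)^8}{n},\quad h_{\max}=\frac1{(\log n)^2}.
\]
The procedure is defined when $\cH$ is nonempty, which holds for all large $n$ and is assumed throughout.

To a bounded measurable function $\varphi$ vanishing outside $[-2h_{\max},2h_{\max}]$ we associate
\[
\hat r[\varphi]=\frac1n\sum_{i=1}^n\frac{Y_i\,\varphi(x-X_i)}{g(X_i)},\qquad \xi(\varphi)=\hat r[\varphi]-\E\,\hat r[\varphi].
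\]
Only the $X_i$ that fall in $B(x)$ contribute, and $\E\,\hat r[\varphi]=\varphi*r(x)$. The estimator \eqref{eq:est} is $\hat r_h(x)=\hat r[K_h]$, and the auxiliary estimator is $\hat r_{h,h'}(x)=\hat r[K_h*K_{h'}]$.\footnote{In Section 3 of \cite{BFP}, the argument of $K_h*K_{h'}$ is printed as $X_i-x$. The proofs in Appendix C of that paper use $x-X_i$, as we do. The two agree for even kernels.}

Fix $\gamma>2$, and set
\[
A_1=\frac{(r_{\sup}^2+\sigma^2)\|K\|_2^2}{g_{\inf}},\qquad s_h=\sqrt{\frac{A_1}{nh}},\qquad \delta_n=(\log n)^{-1/5}.
\]
The selection rule of \cite{BFP} is
\begin{align*}
V(h)&=(1+\delta_n)(1+\|K\|_1)\sqrt{2\gamma\log n}\;s_h,\\
A(h,x)&=\max_{h'\in\cH}\bigl\{|\hat r_{h,h'}(x)-\hat r_{h'}(x)|-V(h')\bigr\}_+,\\
\hat h&\in\operatorname*{arg\,min}_{h\in\cH}\,\{A(h,x)+V(h)\}.
\end{align*}
We collect the parameters on which constants may depend in $\theta=(K,r_{\sup},Q,g_{\inf},\sigma,a,\gamma)$.

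\section{Results}\label{sec:res}

We first treat a single bandwidth, and then the selected one.

\subsection{Results for a Fixed Bandwidth}

\begin{definition}[H\"older class]
Given $\beta,L>0$, let $l$ be the largest integer strictly less than $\beta$. A function $f:\R\to\R$ belongs to $\Sigma(\beta,L)$ if it has $l$ derivatives and $|f^{(l)}(u)-f^{(l)}(v)|\le L|u-v|^{\beta-l}$ for all $u,v$.
\end{definition}

\begin{definition}[Order of a kernel]
The kernel $K$ has order $m$ if $\int u^jK(u)\,du=0$ for $1\le j\le m$.
\end{definition}

The bias bound is classical (see \cite[Chapter 1]{Tsy}), and its proof is recalled in Appendix \ref{app:bias}.

\begin{proposition}\label{prop:bias}
Suppose that $K$ satisfies $(H_5)$ and has order $m\ge l$, and let $r\in\Sigma(\beta,L)$. Then $\|K_h*r-r\|_\infty\le A_0h^\beta$ for all $h>0$, where $A_0=\frac{L}{l!}\int|v|^\beta|K(v)|\,dv$.
\end{proposition}

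To treat the stochastic errors of both estimators at once, let $\cK_h$ be the set of measurable functions $\varphi$ that vanish outside $[-2h_{\max},2h_{\max}]$ and satisfy
\[
\|\varphi\|_p\le\|K_h\|_p=h^{1/p-1}\|K\|_p\qquad\text{for }p=1,2,\infty.
\]
Young's inequality $\|K_h*K_{h'}\|_p\le\|K\|_1\|K_{h'}\|_p$ shows that, for $h,h'\in\cH$,
\begin{equation}\label{eq:young}
K_{h'}\in\cK_{h'}\qquad\text{and}\qquad K_h*K_{h'}/\|K\|_1\in\cK_{h'}.
\end{equation}
The next proposition, proved in Appendix \ref{app:devproof}, is the main estimate.

\begin{proposition}\label{prop:dev}
Assume $(H_1)$--$(H_5)$. There is an integer $n_0=n_0(\theta)$ such that, for all $n\ge n_0$, $h\in[h_{\min},h_{\max}]$, $\varphi\in\cK_h$ and $1\le t\le\log n$,
\[
\Bigl\|\bigl\{|\xi(\varphi)|-\sqrt{2\gamma t}\,s_h\bigr\}_+\Bigr\|\le 3s_h\,e^{-t/2}.
\]
\end{proposition}

We shall take $t=\log n$ to compare the error with the penalty, and $t=1$ to bound the variance.

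\subsection{Oracle Inequality and Adaptability}

The bias near $x$ is measured by
\[
C(h)=\sup_{|u-x|\le h_{\max}}|K_h*r(u)-r(u)|.
\]
The following inequality holds for every realization of the data. It is the usual GL comparison, as in \cite[Proposition 3]{BFP}, and is proved in Appendix \ref{app:GL}.

\begin{proposition}\label{prop:GL}
Assume $(H_1)$, $(H_4)$ and $(H_5)$. For each $h\in\cH$,
\[
|\hat r_{\hat h}(x)-r(x)|\le(1+2\|K\|_1)C(h)+2V(h)+|\xi(K_h)|+2T_1+2\|K\|_1T_2,
\]
where
\begin{align*}
T_1&=\max_{h'\in\cH}\bigl\{|\xi(K_{h'})|-\sqrt{2\gamma\log n}\,s_{h'}\bigr\}_+,\\
T_2&=\max_{h'\in\cH}\bigl\{|\xi(K_h*K_{h'}/\|K\|_1)|-\sqrt{2\gamma\log n}\,s_{h'}\bigr\}_+.
\end{align*}
\end{proposition}

\begin{theorem}\label{thm:oracle}\textbf{(Oracle Inequality)}
Assume $(H_1)$--$(H_5)$ and let $\gamma>2$. Then
\begin{equation}\label{eq:oracle}
\|\hat r_{\hat h}(x)-r(x)\|\le\min_{h\in\cH}\left(A_6C(h)+A_7(1+\delta_n)\sqrt{\frac{\log n}{nh}}\right)+A_8\sqrt{\frac{\log n}{n}},
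\end{equation}
with $A_6=1+2\|K\|_1$, $A_7=\sqrt{A_1}+2\sqrt{2\gamma A_1}\,(1+\|K\|_1)$ and $A_8=A_8(\theta)$.
\end{theorem}

\begin{remark}
The constants are numbered as in \cite[Theorem 2]{BFP}. In that statement, the supremum defining $C(h)$ runs over the larger interval $B(x)$, and the first term of $A_7$ is $\sqrt{A_1+A_2}$ for a certain $A_2>0$. It is therefore implied by \eqref{eq:oracle}.
\end{remark}

\begin{proof}
Let $n\ge\max(n_0,3)$ and $h\in\cH$. Since $\cH\subset[1/n,1)$, it has at most $\log n$ elements. We bound each squared maximum by a sum, and apply \eqref{eq:young} and Proposition \ref{prop:dev} with $t=\log n$. For $i=1,2$ this gives
\[
\E T_i^2\le\sum_{h'\in\cH}\frac{9s_{h'}^2}{n}\le\frac{9A_1}{n}\cdot\frac{\log n}{nh_{\min}}\le\frac{9A_1}{n}\le 9s_h^2.
\]
With $t=1$, the same proposition gives $\|\xi(K_h)\|\le(\sqrt{2\gamma}+3)s_h$. By Proposition \ref{prop:GL},
\[
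\|\hat r_{\hat h}(x)-r(x)\|\le A_6C(h)+2V(h)+\bigl(\sqrt{2\gamma}+9+6\|K\|_1\bigr)s_h.
\]
Choose $n_1=n_1(\theta)\ge\max(n_0,3)$ so that the factor in parentheses is at most $\sqrt{\log n_1}$. For $n\ge n_1$, the last term is then at most $\sqrt{A_1\log n/(nh)}$, and \eqref{eq:oracle} holds even without its remainder.

It remains to cover finitely many $n$. For every $n$, the trivial bound
\[
|\hat r_{\hat h}(x)|\le\frac{\|K\|_\infty}{g_{\inf}\,nh_{\min}}\sum_{i=1}^n(r_{\sup}+|\varepsilon_i|)
\]
yields
\begin{equation}\label{eq:crude}
\|\hat r_{\hat h}(x)-r(x)\|\le D_n:=r_{\sup}+\frac{\|K\|_\infty(r_{\sup}+\sigma)}{g_{\inf}\,h_{\min}}.
\end{equation}
So we may take $A_8=\max_{2\le n\le n_1}D_n\sqrt{n/\log n}$.
\end{proof}

\begin{theorem}\label{thm:adapt}\textbf{(Adaptability)}
Assume $(H_1)$--$(H_5)$, let $\gamma>2$, and let $K$ have order $m$. For $0<\beta\le m$ and $L>0$, there is a constant $C^*=C^*(\theta,\beta,L)$ such that, whenever $r\in\Sigma(\beta,L)$,
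\[
\|\hat r_{\hat h}(x)-r(x)\|\le C^*\left(\frac{\log n}{n}\right)^{\frac{\beta}{2\beta+1}}.
\]
\end{theorem}

\begin{remark}
This is \cite[Theorem 3]{BFP}. Our proofs of both theorems remain valid if $\delta_n$ is replaced by $0$. They also remain valid if the exponent $8$ in $h_{\min}$ is replaced by any fixed $b>3$, which suffices for \eqref{eq:q} below. The constants then depend on $b$ as well.
\end{remark}

\begin{proof}
Put $h_\beta=(\log n/n)^{1/(2\beta+1)}$, so that the claimed rate is $h_\beta^\beta$. For $n$ beyond some $n_2(\beta)\ge3$, the interval $[h_\beta/e,h_\beta]$ lies in $[h_{\min},h_{\max}]$, and hence contains some $h\in\cH$. Using Proposition \ref{prop:bias} for the first inequality, we have
\[
C(h)\le A_0h_\beta^\beta,\qquad \sqrt{\frac{\log n}{nh}}\le\sqrt e\,h_\beta^\beta,\qquad\sqrt{\frac{\log n}{n}}\le h_\beta^\beta,\qquad \delta_n\le1.
\]
By \eqref{eq:oracle}, the risk is at most $(A_0A_6+2\sqrt e\,A_7+A_8)h_\beta^\beta$. Enlarging the constant by means of \eqref{eq:crude} covers $n\le n_2(\beta)$.
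\end{proof}

\appendix

\section{Technical result}\label{app:tech}

The lemma below makes no assumption on the dependence between the variables.

\begin{lemma}\label{lem:main}
Let $\cF_{-1}\subset\cF_0\subset\dots\subset\cF_N$ be $\sigma$-fields. For $1\le j\le N$, let $U_j$ be a real $\cF_j$-measurable variable with $\E e^{2U_j}<\infty$, and put $P_j=\E(e^{U_j}\mid\cF_{j-2})$. Then, for every $t\in\R$,
\[
\biggl\|\Bigl\{\sum_{j}U_j-\sum_{j}(\E e^{U_j}-1)-2t\Bigr\}_+\biggr\|\le 2e^{-t/2}+\sum_{j}\sqrt{\Var P_j}.
\]
\end{lemma}

\begin{proof}
Let $M_0$ and $M_1$ be the products of the positive ratios $e^{U_j}/P_j$ over even $j$ and over odd $j$. The ratio of index $j$ has conditional mean one given $\cF_{j-2}$, and the earlier ratios of the same parity are $\cF_{j-2}$-measurable. Hence $\E M_0=\E M_1=1$. Since $\log P_j\le P_j-1$,
\[
\sum_jU_j=\log M_0+\log M_1+\sum_j\log P_j\le\log M_0+\log M_1+\sum_j(P_j-1).
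\]
As $\E P_j=\E e^{U_j}$, the positive part in the statement is at most
\[
\{\log M_0-t\}_++\{\log M_1-t\}_++\sum_j|P_j-\E P_j|.
\]
The inequality $\{y\}_+^2\le e^y$ gives $\E\{\log M_i-t\}_+^2\le e^{-t}\,\E M_i=e^{-t}$ for $i=0,1$. The triangle inequality completes the proof.
\end{proof}

\section{Bias and Deviations of the estimator}\label{app:dev}

\subsection{Proof of Proposition \ref{prop:bias}: Bias}\label{app:bias}

By the Taylor--Lagrange formula and the H\"older condition (the latter alone if $l=0$),
\[
\Bigl|r(u-hv)-\sum_{j=0}^l\frac{r^{(j)}(u)}{j!}(-hv)^j\Bigr|\le\frac{L}{l!}|hv|^\beta .
\]
When integrated against $K(v)\,dv$, the term $r(u-hv)$ gives $K_h*r(u)$ and the sum gives $r(u)$. Thus $|K_h*r(u)-r(u)|\le A_0h^\beta$. \qed

\subsection{Proof of Proposition \ref{prop:dev}: Deviations}\label{app:devproof}

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$. They are uniform in $h$, $\varphi$, $t$ and over all models with the given $\theta$, so ``large $n$'' means $n\ge n_0(\theta)$.

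We use the block length $q=\lceil4\log n/|\log a|\rceil$. It satisfies
\begin{equation}\label{eq:q}
a^q\le n^{-4},\qquad qh\le qh_{\max}=o(1),\qquad\frac{q^2t}{nh}\le\frac{q^2\log n}{nh_{\min}}=o(1).
\end{equation}
Define
\[
w(u)=\frac{2\sqrt t}{ns_h}\,\frac{\varphi(x-u)}{g(u)}\quad\text{for }u\in B(x),\qquad w(u)=0\quad\text{otherwise},
\]
and put $v=n\,\E\, w(X_1)^2$. The square of the first factor of $w$ is $4th/(nA_1)$. Therefore $(H_1)$ and the bounds on $\|\varphi\|_2$, $\|\varphi\|_1$ and $\|\varphi\|_\infty$ give, in this order,
\begin{equation}\label{eq:w}
v\le\frac{4t\|K\|_2^2}{A_1g_{\inf}}=\frac{4t}{r_{\sup}^2+\sigma^2},\qquad\|w\|_1^2=O\Bigl(\frac{th}{n}\Bigr),\qquad\|w\|_\infty^2=O\Bigl(\frac{t}{nh}\Bigr).
\end{equation}
With \eqref{eq:q}, the last two bounds become $nq\|w\|_1^2=o(t)$ and $q\|w\|_\infty=o(1)$.

Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_N$ of length $q$, the last one possibly shorter. Let $\cF_j$ be generated by the $(X_i,\varepsilon_i)$ with $i\in I_1\cup\dots\cup I_j$, and let it be trivial for $j\le0$. We shall apply Lemma \ref{lem:main} to
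\[
U_j=\sum_{i\in I_j}w(X_i)Y_i.
\]
These variables have exponential moments of all orders, because $w$ and $wr$ are bounded. With $\mu=n\,\E[w(X_1)r(X_1)]$, we have
\begin{equation}\label{eq:sum}
\sum_jU_j=\mu+\frac{2\sqrt t}{s_h}\,\xi(\varphi).
\end{equation}

\medskip
\noindent\textbf{Within a block.} Integrating out the Gaussian noise gives
\[
\E(e^{U_j}\mid\mathbb X)=e^{W_j},\qquad\text{where}\quad W_j=\sum_{i\in I_j}f(X_i),\quad f=wr+\frac{\sigma^2}{2}w^2.
\]
By $(H_4)$, $|f|\le(r_{\sup}+o(1))|w|$. In particular $|W_j|\le q\|f\|_\infty=o(1)$.

For $i\ne i'$, hypothesis $(H_2)$ gives $\E|f(X_i)f(X_{i'})|\le Q\|f\|_1^2$, and at most $nq$ ordered pairs $(i,i')$ lie in a common block. Since $v=O(t)$ and $nq\|w\|_1^2=o(t)$,
\[
\sum_j\E W_j^2\le n\,\E f(X_1)^2+nqQ\|f\|_1^2\le r_{\sup}^2v+o(t).
\]
Also $\sum_j\E W_j=\mu+\sigma^2v/2$. We apply $e^y-1\le y+e^{|y|}y^2/2$ with $y=W_j$, and then the first bound in \eqref{eq:w}, to obtain
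\begin{equation}\label{eq:within}
\sum_j(\E e^{U_j}-1)\le\mu+\frac{(\sigma^2+r_{\sup}^2)v}{2}+o(t)\le\mu+2t+o(t).
\end{equation}

\medskip
\noindent\textbf{Between blocks.} The variable $P_j=\E(e^{U_j}\mid\cF_{j-2})$ is constant for $j\le2$. For $j\ge3$, the independence of the $\varepsilon_i$ from each other and from $\mathbb X$ gives
\[
P_j=\E(e^{W_j}\mid\cF_{j-2})=\E\bigl(e^{W_j}\mid X_1,\dots,X_{(j-2)q}\bigr).
\]
So $P_j$ and $e^{W_j}$ are functions of two groups of design points separated by the block $I_{j-1}$. For large $n$, both take values in $[0,2]$. Hypothesis $(H_3)$ now yields
\[
\Var P_j=\Cov(P_j,e^{W_j})\le16a^q\le16n^{-4}.
\]
As $N\le n$ and $t\le\log n$, we get, for large $n$,
\begin{equation}\label{eq:between}
\sum_j\sqrt{\Var P_j}\le\frac4n\le n^{-1/2}\le e^{-t/2}.
\end{equation}

\medskip
\noindent\textbf{Conclusion.} The condition $\gamma>2$ means that $2\sqrt{2\gamma}>4$. For large $n$, \eqref{eq:within} therefore gives
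\[
\sum_j(\E e^{U_j}-1)+2t\le\mu+2\sqrt{2\gamma}\,t.
\]
Inserting this bound, \eqref{eq:sum} and \eqref{eq:between} into Lemma \ref{lem:main}, we find
\[
\frac{2\sqrt t}{s_h}\,\Bigl\|\bigl\{\xi(\varphi)-\sqrt{2\gamma t}\,s_h\bigr\}_+\Bigr\|\le3e^{-t/2}.
\]
Since $t\ge1$, the norm on the left is at most $\frac32s_he^{-t/2}$. The same holds for $-\varphi$, which also belongs to $\cK_h$ and has $\xi(-\varphi)=-\xi(\varphi)$. Adding the two bounds proves the proposition. \qed

\section{Oracle Inequality: Proof of Proposition \ref{prop:GL}}\label{app:GL}

Fix $h\in\cH$. Convolution is commutative, so $\hat r_{h,\hat h}=\hat r_{\hat h,h}$. The definitions of $A(\cdot,x)$ and $\hat h$ then give
\begin{align*}
|\hat r_{\hat h}(x)-\hat r_h(x)|&\le|\hat r_{h,\hat h}(x)-\hat r_{\hat h}(x)|+|\hat r_{\hat h,h}(x)-\hat r_h(x)|\\
&\le A(h,x)+V(\hat h)+A(\hat h,x)+V(h)\le2A(h,x)+2V(h).
\end{align*}
Since $|\hat r_h(x)-r(x)|\le C(h)+|\xi(K_h)|$, it suffices to prove that
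\begin{equation}\label{eq:A}
A(h,x)\le\|K\|_1C(h)+T_1+\|K\|_1T_2.
\end{equation}
For $h'\in\cH$ we have
\[
\hat r_{h,h'}(x)-\hat r_{h'}(x)=K_{h'}*(K_h*r-r)(x)+\xi(K_h*K_{h'})-\xi(K_{h'}).
\]
These convolutions involve $r$ only on $B(x)$, where it is bounded. Because $K_{h'}$ vanishes outside $[-h_{\max},h_{\max}]$, the first term on the right is at most $\|K\|_1C(h)$ in absolute value. By the definitions of $T_1$ and $T_2$, the absolute values of the other two add up to at most
\[
T_1+\|K\|_1T_2+(1+\|K\|_1)\sqrt{2\gamma\log n}\,s_{h'}\le T_1+\|K\|_1T_2+V(h').
\]
Subtracting $V(h')$ and maximizing over $h'$ gives \eqref{eq:A}. \qed

\end{document}
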